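# LOCAL MAXIMA OF THE LIKELIHOOD FOR SPARSE SAMPLES FROM A RANK TWO MODEL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $U=(u_{ij})$ be an $m\times n$ table of $N$ observations, with $m\le n$, and let $\mathcal M$ be the set of $m\times n$ probability matrices of rank at most 2, which is the latent class model with two classes. Maximum likelihood estimation asks for the maximum over $\mathcal M$ of

$$L(P)=\prod_{i,j}p_{ij}^{u_{ij}}.$$

This function may have many local maxima, and in general it is hard to know whether the one at hand is global.

We study tables sampled from a matrix in $\mathcal M$ that has entries of comparable size and is bounded away from independence. We show that once $N\ge Cn\log n$, with high probability $L$ has exactly one local maximum with positive entries, and it is the global maximum. The order $n\log n$ is optimal, and for a square table it leaves almost every cell empty. No penalty is added to $L$. Any other local maximum must be close to independence and have many zero entries. We exclude these as well if, in addition, $N\ge Cmn$.

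## 2. The Number of Local Maxima

Merberg [10] treats two questions about determinantal varieties: how many critical points $L$ has off the coordinate hyperplanes, and which of them is the maximum. For generic data the first number is the ML degree. It is $2^{n+1}-6$ for $3\times n$ matrices of rank 2 [11], and $191$ for $4\times4$ matrices of rank 2 [6]. The second question was answered for the 100 Swiss Francs table in [15], and for its one-parameter generalization partly in [10] and fully in [6]. That table has at least seven local maxima [4]. The general method of [6] certifies a maximum by computing every critical point, which is feasible only for small tables.

For data drawn from the model one can hope for more. Population likelihoods of related latent variable models are studied in [3] and [13]. The experiments of [8, Example 3.4], for small tables and ranks 3 and 4, suggest that about 20 observations per cell are needed before the estimate is reliably a critical point. From sparse tables, a rank 2 matrix can be recovered by spectral methods [7], but this says nothing about $L$.

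The closest results concern matrix completion with squared loss. There, spurious local minima are excluded after a penalty is added to keep the factors spread out [5], or the penalty is avoided by starting near the truth [9]. Nonnegativity constraints can themselves create spurious local minima [14]. We know of no earlier theorem controlling the local maxima of the unpenalized function $L$ for sparse tables.

**Assumption 1.** *For some $\delta\in(0,1)$, the probability matrix $P^*$ has rank 2, size $m\times n$ with $m\le n$, and satisfies*

$$\delta\le mn\,p^*_{ij}\le\frac1\delta,\qquad \sum_{i,j}|p^*_{ij}-p^*_{i+}p^*_{+j}|\ge\delta .$$

By a local maximum we mean a local maximum of $L$ on $\mathcal M$ at which $L>0$. Let $P^{\rm ind}=(u_{i+}u_{+j}/N^2)$ be the estimate under independence.

**Theorem 1.** *For all $\delta,\gamma\in(0,1)$ there are $C,c>0$ with the following property. If $P^*$ satisfies Assumption 1 and $U$ consists of $N\ge Cn\log n$ independent observations from $P^*$, then with probability at least $1-e^{-cN/n}$:*

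(1) *$L$ has a unique global maximum $\hat P$ on $\mathcal M$, and $|\hat p_{ij}/p^*_{ij}-1|\le\gamma$ for all $i,j$.*

(2) *$\hat P$ is the only local maximum with positive entries. Moreover, any other local maximum $P$ has a row or column in which at least a fraction $c$ of the entries vanish, and satisfies $\sum|p_{ij}-p^{\rm ind}_{ij}|<\gamma$.*

(3) *The EM algorithm with two classes converges to $\hat P$ from all positive starting parameters at which $\log L\ge\log L(P^{\rm ind})+\gamma N$.*

Thus, among the critical points that the ML degree is designed to count, exactly one is a local maximum. A local maximum with positive entries is certified to be global without finding any other critical point.

**Corollary 1.** *Under Assumption 1 there are $C,c>0$, depending only on $\delta$, such that for $N\ge C(mn+n\log n)$, with probability at least $1-e^{-cN/n}$, the function $L$ has exactly one local maximum on $\mathcal M$.*

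The order $n\log n$ in Theorem 1 cannot be lowered. At least half of the columns have probability at most $2/n$. The events that columns are empty are negatively correlated, so for $N\le\frac13n\log n$ Chebyshev's inequality gives an empty column with probability tending to 1 as $n\to\infty$. Scaling that column down increases $L$, and so no local maximum is positive.

## 3. Stationary Pairs and Regular Tables

Put $V=(v_{ij})=U/N$, and let $\rho_i,\sigma_j$ be its row and column sums, which we assume positive. We write $\mathbb E$ for expectation over $(i,j)$ drawn from $V$, and $\mathbb E_0$ for expectation under $(\rho_i\sigma_j)$. Vectors indexed by rows or by columns are regarded as random variables, with norms $\|x\|_p=(\mathbb E|x|^p)^{1/p}$. The *transpose* of a statement is obtained by exchanging rows with columns and $m$ with $n$.

Call $(a,b)\in\mathbb R^m\times\mathbb R^n$ a *stationary pair* if

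(i) $\mathbb Ea=\mathbb Eb=0$, and $Q_{ij}=1+a_ib_j$ is nonnegative, and positive on the observed cells;

(ii) $\mu_i=\mathbb E[b/Q\mid i]$ satisfies $a_i\mu_i\ge0$, and $\mu_i=0$ if row $i$ of $Q$ has no zero;

(iii) the transpose of (ii) holds for $\mu'_j=\mathbb E[a/Q\mid j]$.

The definition is unchanged by the rescaling $(ta,b/t)$ with $t\neq 0$. The following normal form is the one used in [10] and [15].

**Lemma 1.** *Every local maximum has the form $p_{ij}=\rho_i\sigma_jQ_{ij}$ for a stationary pair.*

*Proof.* Multiplying row $i$ by $e^t$ and renormalizing changes $\log L$ at the rate $N(\rho_i-p_{i+})$. So the row sums are $\rho_i$, and likewise the column sums are $\sigma_j$. Subtracting $(\rho_i\sigma_j)$ from $P$ therefore lowers its rank, which gives (i). If $P$ has rank one we take $a=b=0$.

Since $\mathbb Eb=0$, changing $a_i$ alone preserves the total mass. We may always move $a_i$ toward 0, and we may move it both ways if row $i$ has no zero. This gives (ii), and (iii) is similar. $\square$

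Let $\tau=\|a\|_1\|b\|_1=\sum|p_{ij}-p^{\rm ind}_{ij}|$. A centered vector $b$ has an entry at least $\|b\|_1/2$ and an entry at most $-\|b\|_1/2$. So $Q\ge0$ implies

$$\|a\|_\infty\|b\|_1\le2,\qquad \|a\|_1\|b\|_\infty\le2. \tag{1}$$

Scaling so that $\|a\|_1=\|b\|_1$ and using $Q\le(1+|a|)(1+|b|)$, we also get

$$\frac1N\log\frac{L(P)}{L(P^{\rm ind})}=\mathbb E\log Q\le2\sqrt\tau. \tag{2}$$

For a stationary pair, put $\lambda_i=a_i\mu_i=1-\mathbb E[1/Q\mid i]$ and $\lambda'_j=b_j\mu'_j$. These lie in $[0,1]$. We will often use

$$\mathbb E[1/Q\mid i]\le1,\qquad \mathbb E[1/Q\mid j]\le1. \tag{3}$$

The zeros of $Q$ form at most two rectangles: $I_1\times J_1$, where $a$ is maximal and $b$ minimal, and $I_2\times J_2$, where $a$ is minimal and $b$ maximal. If a rectangle is absent, we take both its sides to be empty.

**Lemma 2.** *The sums $M_k=\sum_{I_k}\rho_i\lambda_i$ and $M'_k=\sum_{J_k}\sigma_j\lambda'_j$ are equal for $k=1,2$. In particular $M_k\le\min(\rho(I_k),\sigma(J_k))$.*

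*Proof.* We may assume $b\ne0$. Computing $\mathbb E[1-1/Q]$ by rows and by columns gives $M_1+M_2=M_1'+M_2'$. On $I_1$ we have $\mu_i=-\lambda_i\min b$, and on $I_2$ we have $\mu_i=-\lambda_i\max b$. Computing $\mathbb E[b/Q]$ both ways therefore gives

$$M_1\min b+M_2\max b=M'_1\min b+M'_2\max b .$$

Since $\min b\ne\max b$, the claim follows. $\square$

We write the true matrix in the same form,

$$p^*_{ij}=p^*_{i+}p^*_{+j}T_{ij},\qquad T_{ij}=1+f_ig_j,$$

where $f,g$ are centered and have equal $L^1$ norms with respect to the marginals of $P^*$. Order the rows and columns so that $f$ and $g$ are nondecreasing. By Assumption 1 and the argument for (1), these $L^1$ norms are at least $\sqrt\delta$, the entries of $f,g$ are at most $2/\sqrt\delta$ in absolute value, and $\delta^3\le T\le\delta^{-3}$. The variance of a centered vector is at most its maximum times the absolute value of its minimum. Hence the product of the $L^2$ norms of $f$ and $g$ is at most $1-\delta^3$.

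Put $\langle g,y\rangle=\sum_jp^*_{+j}g_jy_j$. For a nonnegative matrix $W$, define

$$G_W(a,b)=\sum w_{ij}\log(1+a_ib_j)-K\Big\{\big(\textstyle\sum w_{ij}a_i\big)^2+\big(\sum w_{ij}b_j\big)^2+\langle g,b-g\rangle^2\Big\}$$

on the box $\mathcal B=\{\|a-f\|_\infty\le\eta,\ \|b-g\|_\infty\le\eta\}$. The constants $K$ and $\eta$ depend only on $\delta$ and are fixed in the proof of Proposition 1, with $1+a_ib_j\ge\delta^3/2$ on $\mathcal B$. This function is only a device for the proof. Let $V^{(i)}$ be $V$ with row $i$ replaced by row $i$ of $P^*$. Let $(a^{(i)},b^{(i)})$ be a maximizer of $G_{V^{(i)}}$ on $\mathcal B$, chosen as a function of $V^{(i)}$.

Write $\xi_{ij}=v_{ij}-p^*_{ij}$. We call $U$ *$\varepsilon$-regular* if the following conditions and their transposes hold.

(R1) $\big|\sum_{j\le k}\xi_{ij}\big|\le\varepsilon/m$ for all $i,k$.

(R2) The matrix $(\xi_{ij}T_{ij}^{-k})$ has spectral norm at most $\varepsilon/\sqrt{mn}$ for $k=0,1,2$.

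(R3) For all sets $I$ of rows and $J$ of columns,
$$\Big|\sum_{I\times J}\xi_{ij}\Big|\le\varepsilon\frac{|I|}m+\frac2\delta\Big(\sqrt{\frac{n|I|}{mN}}+\frac nN\Big).$$

(R4) $\big|\sum_j\xi_{ij}\,|b^{(i)}_j-g_j|\,\big|\le\varepsilon/m$ for all $i$.

(R5) Let $I$ be a set of rows with $1\le|I|\le mn/(\varepsilon N)$. Put $w_j=\exp(N\sum_{i\in I}p^*_{ij})$ if column $j$ has no observation in $I$, and $w_j=0$ otherwise. Then for every set $I'$ disjoint from $I$ with $|I'|\le|I|$,
$$\Big|\sum_{i\in I'}\Big(\sum_jw_jv_{ij}-p^*_{i+}\Big)\Big|\le\varepsilon\frac{|I|}m .$$

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there are $C,c>0$, depending on $\delta$ and $\varepsilon$, such that for $N\ge Cn\log n$ the table is $\varepsilon$-regular with probability at least $1-e^{-cN/n}$.*

*Proof.* Bernstein's inequality bounds the failure probability of each instance of (R1) by $2e^{-cN/m}$.

For (R2) we use the matrix Bernstein inequality [12]. If $X_1,\dots,X_N$ are independent centered $m\times n$ matrices with $\|X_k\|\le R$, and the expectations of $X_kX_k^T$ and $X_k^TX_k$ have norm at most $v$, then $\|\sum X_k\|\ge t$ with probability at most $(m+n)\exp(-t^2/(2Nv+2Rt/3))$. Here $R=O(1)$, $v=O(1/m)$ and $t=\varepsilon N/\sqrt{mn}$, so the bound is $(m+n)e^{-cN/n}$.

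In (R3), the number of observations in $I\times J$ has variance at most $v=N|I|/(\delta m)$. It deviates from its mean by more than $\sqrt{2vs}+2s/3$ with probability at most $2e^{-s}$. Take $s=n+\varepsilon_1v$ with $\varepsilon_1$ small, and sum over the $2^n$ sets $J$ and the at most $m^k$ sets $I$ of each size $k\ge1$.

For (R4) and (R5), let the $u_{ij}$ be independent Poisson variables with means $Np^*_{ij}$. Conditioning on their total being $N$ multiplies probabilities by $O(\sqrt N)$. Now $b^{(i)}$ is bounded and independent of row $i$, so each instance of (R4) fails with probability at most $2e^{-cN/m}$.

In (R5), $w_j$ has mean 1, is at most $e^{1/(\delta\varepsilon)}$, and is independent of $\sum_{i\in I'}u_{ij}$. The latter is Poisson with mean at most $N|I|/(\delta mn)\le1/(\delta\varepsilon)$. Bernstein's inequality for the sum over $j$ gives failure probability at most $2e^{-cN|I|/m}$. There are at most $(m+1)^{2k}$ pairs $(I,I')$ with $|I|=k$.

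The transposes are proved in the same way. For $N\ge Cn\log n$ with $C$ large, the sum of all these bounds is at most $e^{-cN/n}$, after decreasing $c$. $\square$

In Sections 4 and 5 we consider a sequence of $\varepsilon$-regular tables with $\varepsilon\to0$. The number $\delta$ is fixed, while $m,n,N,P^*$ may vary. Positive constants $c,C$ do not vary along the sequence, and statements hold for all sufficiently late terms.

By (R1), $p^*_{ij}=(1+o(1))\rho_i\sigma_jT_{ij}$ uniformly. In particular $\rho_i\asymp1/m$, $\sigma_j\asymp1/n$, and $\mathbb Ef,\mathbb Eg=o(1)$. Summation by parts in (R1) gives

$$\mathbb E[\varphi(g)\mid i]=\mathbb E_0[T\varphi(g)\mid i]+o(1), \tag{4}$$

uniformly in $i$ and in functions $\varphi$ with bounded supremum and Lipschitz constant. The transpose also holds. By (R2), for vectors $x,y$ indexed by rows and columns,

$$\mathbb E[xyT^{-k}]=\mathbb E_0[xyT^{1-k}]+o(1)\|x\|_2\|y\|_2\qquad(k=0,1,2). \tag{5}$$

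For $k=0$ this says that $\mathbb E[y\mid i]-\mathbb E_0[Ty\mid i]$ has $L^2$ norm $o(1)\|y\|_2$.

## 4. Stationary Pairs Away from Independence

By (4), (5) and the identity $1/T=1-fg/T$,

$$\mathbb E\Big[\frac{2xy-x^2g^2-f^2y^2}{T^2}\Big]=2\,\mathbb Ex\,\mathbb Ey-\mathbb E_0\Big[\frac{(xg+fy)^2}T\Big]+o(\|x\|_2^2+\|y\|_2^2).$$

Also $\mathbb E_0(xg+fy)^2=\|x\|_2^2\|g\|_2^2+\|f\|_2^2\|y\|_2^2+2\mathbb E[fx]\mathbb E[gy]$. Therefore

$$\mathbb E\Big[\frac{2xy-x^2g^2-f^2y^2}{T^2}\Big]\le-c(\|x\|_2^2+\|y\|_2^2)+C\{(\mathbb Ex)^2+(\mathbb Ey)^2+\langle g,y\rangle^2\}, \tag{6}$$

with $c,C$ depending only on $\delta$.

We first construct the estimate. The leave-one-out method used here is taken from [2] and [9].

**Proposition 1.** *There is a stationary pair $(\hat a,\hat b)$ with $\|\hat a-f\|_\infty+\|\hat b-g\|_\infty=o(1)$.*

*Proof.* The second derivative of $\log(1+ab)$ in the direction $(x,y)$ is

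$$\frac{2xy-x^2b^2-a^2y^2}{(1+ab)^2}. \tag{7}$$

On $\mathcal B$, replacing $(a,b)$ by $(f,g)$ changes this by $O(\eta)(x^2+y^2)$. By (6), for $K$ large and $\eta$ small, $G_V$ is strongly concave on $\mathcal B$ in the $L^2$ norm. The same holds for each $G_{V^{(i)}}$, since $V^{(i)}$ satisfies (R1), (R2) and their transposes with $3\varepsilon$ in place of $\varepsilon$.

Let $(\hat a,\hat b)$ maximize $G_V$ on $\mathcal B$, and put $\hat Q=1+\hat a\hat b$. By (5), the gradient of $G_V$ at $(f,g)$ has norm $o(1)$. So $\|\hat a-f\|_2+\|\hat b-g\|_2=o(1)$.

Condition (R2) gives $\sum_j|\xi_{ij}y_j|\le C\varepsilon\|y\|_2/\sqrt m$ for every $y$. Also $|x_i|\le C\sqrt m\|x\|_2$ and $\sum_j|\xi_{ij}|\le C/m$. Hence the derivatives of $G_V$ and $G_{V^{(i)}}$ in the direction $(x,y)$ differ on $\mathcal B$ by at most $C(\|x\|_2+\|y\|_2)/\sqrt m$. Strong concavity yields $\|\hat b-b^{(i)}\|_2\le C/\sqrt m$. With (R4), this gives $\sum_j\xi_{ij}|\hat b_j-g_j|=o(1/m)$. Consequently

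$$\mathbb E[\,|\hat b-g|\mid i]\le C\|\hat b-g\|_1+o(1)=o(1),$$

uniformly in $i$.

Optimality of $\hat a_i$ gives $(\hat a_i-f_i)(\mathbb E[\hat b/\hat Q\mid i]-2K\mathbb E\hat a)\ge0$. The second factor is $\mathbb E[g/(1+\hat a_ig)\mid i]+o(1)$. By (4), the function $t\mapsto\mathbb E[g/(1+tg)\mid i]$ is $o(1)$ at $t=f_i$ and has slope at most $-c$ on $[f_i-\eta,f_i+\eta]$. So $\|\hat a-f\|_\infty=o(1)$. Likewise $\|\hat b-g\|_\infty=o(1)$.

The maximizer is thus interior. Put $A=\mathbb E\hat a$, $B=\mathbb E\hat b$ and $s=\langle g,\hat b-g\rangle$, all of which are $o(1)$. The critical equations are

$$\mathbb E[\hat b/\hat Q\mid i]=2KA,\qquad \mathbb E[\hat a/\hat Q\mid j]=2KB+2Ks\,g_jp^*_{+j}/\sigma_j .$$

Computing $\mathbb E[\hat a\hat b/\hat Q]$ both ways gives $A^2=B^2+s\langle g,\hat b\rangle$, so $s=O(A^2+B^2)$. Computing $\mathbb E[\hat a/\hat Q]$ and $\mathbb E[\hat b/\hat Q]$ both ways, using $1/\hat Q=1-\hat a\hat b/\hat Q$, gives

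$$B+\Big(\|\hat a\|_2^2-\frac1{2K}\Big)A=O(s),\qquad A+\Big(\|\hat b\|_2^2-\frac1{2K}\Big)B=O(s).$$

For $K$ large, both parentheses are positive and their product is at most $1-\delta^3+o(1)$. Hence $|A|+|B|=O(A^2+B^2)$. This forces $A=B=s=0$, and the pair is stationary. $\square$

**Proposition 2.** *If $(a,b)$ is stationary and $\tau$ is bounded away from 0, then $Q=\hat Q$.*

*Proof.* Scale so that $\|a\|_1=\|b\|_1$. By (1), $a$, $b$ and $Q$ are bounded. We first show that, after a bounded rescaling,

$$\|a-f\|_2+\|b-g\|_2=o(1). \tag{8}$$

The rectangles $I_k\times J_k$ contain no observations, so (5) gives $\rho(I_k)\sigma(J_k)=o(1)$. On a row containing a zero, $|\mu_i|\le\lambda_i\|b\|_\infty$. So Lemma 2 gives $\|\mu\|_1=o(1)$, and likewise $\|\mu'\|_1=o(1)$.

The next step plays the role of the sign lemma in [10, Lemma 2]. With $d_i=\mathbb E[b^2/Q\mid i]$ we have

$$a_id_i=\mathbb E[b\mid i]-\mu_i=tf_i+e_i,\qquad t=\mathbb E[gb],\quad\|e\|_1=o(1).$$

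Changing both signs if needed, assume $t\ge0$. By (5), $d_i\ge c$ outside a set of rows of measure $o(1)$. Put $\psi_i=0$ on that set and $\psi_i=t/d_i$ elsewhere. Then $0\le\psi\le C$ and $\|a-\psi f\|_1=o(1)$.

For a function $F$ on the cells, define

$$\Lambda(F)=\mathbb E\Big[\frac{(fg-ab)F}{TQ}\Big]=\mathbb E[F/Q]-\mathbb E[F/T].$$

For bounded $x,y$, (5) gives $\Lambda(xy)=\mathbb E[xy/Q]-\mathbb Ex\,\mathbb Ey+o(1)$. Hence $\Lambda(xb)=o(1)$ and $\Lambda(ay)=o(1)$. By (3), $|\Lambda(xy)|\le C\|x\|_1\|y\|_\infty$. Therefore

$$\mathbb E\Big[\frac{\psi\,(fg-ab)^2}{TQ}\Big]=\Lambda(ag)+\Lambda((\psi f-a)g)-\Lambda(\psi ab)=o(1).$$

Since $TQ$ is bounded, $\mathbb E[\psi(fg-ab)^2]=o(1)$. Expanding the square and applying (5), the same is true under $\mathbb E_0$. Replacing $a$ by $\psi f$, we find

$$\mathbb E_0[\psi f^2(g-\psi b)^2]=o(1).$$

Now $\mathbb E[\psi|f|]\ge c$, so $\mathbb E[\psi f^2]\ge c$ by Cauchy–Schwarz. Thus $\|g-\psi_ib\|_2=o(1)$ for some row $i$, and necessarily $\psi_i\asymp1$. Rescale so that $\|b-g\|_2=o(1)$. Then, by (3),

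$$o(1)=\Lambda((f-a)b)=\mathbb E\Big[\frac{(f-a)^2b^2}{TQ}\Big]+O(\|b-g\|_1).$$

With (5), this proves (8).

We now pass from (8) to equality. Some rows and columns could still be far from the truth, so concavity on $\mathcal B$ does not apply directly. Rescale by $1+o(1)$ so that $\langle g,b-\hat b\rangle=0$. Put

$$x=a-\hat a,\qquad y=b-\hat b,\qquad \Delta^2=\|x\|_2^2+\|y\|_2^2=o(1).$$

Suppose that $\Delta>0$ along a subsequence. Let $c_0=\delta^3/4$ and $h(\alpha,\beta)=\beta/\max(1+\alpha\beta,c_0)$. This function is Lipschitz on bounded sets and nonincreasing in $\alpha$. Put

$$\nu_i=\mathbb E[h(a_i,b)\mid i],\qquad \nu'_j=\mathbb E[h(b_j,a)\mid j],\qquad \omega_i=\mathbb E[\,|y|\mid i].$$

Then $a_i\nu_i\ge a_i\mu_i\ge0$. By (5), $\omega_i\le C\Delta+z_i$ for a vector $z$ with $\|z\|_2=o(\Delta)$.

The function $\alpha\mapsto\mathbb E[h(\alpha,\hat b)\mid i]$ is nonincreasing and vanishes at $\hat a_i$. By (4), its slope is at most $-c$ within a fixed distance of $\hat a_i$. Its value at $a_i$ is $\nu_i+O(\omega_i)$. Since $x$ is bounded, it follows that

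$$cx_i^2\le-x_i\nu_i+C|x_i|\omega_i. \tag{9}$$

Fix a small $c_1>0$. Let $S$ be the set of rows for which $a_i$ is at distance at least $c_1$ from the segment joining 0 to $\hat a_i$, and define $S'$ for columns in the same way. On $S$, the numbers $x_i$ and $a_i$ have the same sign, so $x_i\nu_i\ge0$. Then (9) gives $\omega_i\ge c$, whence $z_i\ge c/2$. Thus $\rho(S)=o(\Delta^2)$, and likewise $\sigma(S')=o(\Delta^2)$.

If $i\notin S$ and $j\notin S'$, then $Q_{ij}\ge\min(1,\hat Q_{ij})-Cc_1>c_0$. So each rectangle of zeros has $I_k\subset S$ or $J_k\subset S'$, and Lemma 2 gives $\|\mu\|_1=o(\Delta^2)$. By (3),

$$\|\nu-\mu\|_1\le C\,\mathbb E[Q^{-1}\mathbf 1_{Q<c_0}]\le C(\rho(S)+\sigma(S'))=o(\Delta^2).$$

Since $\nu$ is bounded, $\|\nu\|_2=o(\Delta)$. By (9), $|x_i|\le C\Delta+z'_i$ with $\|z'\|_2=o(\Delta)$. Treating separately the rows with $|x_i|\le2C\Delta$, and using that $x$ is bounded, we get $\mathbb E|x|^3=o(\Delta^2)$. The same estimates hold for $\nu'$ and $y$.

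Finally, $h(a,b)-h(\hat a,\hat b)=(y-\hat b^2x)/\hat Q^2+O(x^2+y^2)$ on every cell. Therefore

$$o(\Delta^2)=\mathbb E[x\nu]+\mathbb E[y\nu']=\mathbb E\Big[\frac{2xy-x^2\hat b^2-\hat a^2y^2}{\hat Q^2}\Big]+o(\Delta^2).$$

By (6) and Proposition 1, the right side is at most $-c\Delta^2$. This is a contradiction. $\square$

## 5. Local Maxima Near Independence

It remains to treat $\tau\to0$. Here $a$ and $b$ may be concentrated on a few rows and columns and may fit the noise there. This is the behavior that the penalty in [5] is designed to prevent. We begin by showing that few rows contain an observed cell at which $Q$ is small.

**Lemma 4.** *For each $\theta>0$ there is $\theta'>0$ such that, for every stationary pair, the rows containing an observed cell with $Q<\theta'$ have measure at most $\theta$. The same holds for columns.*

*Proof.* By a change of signs, it suffices to treat the cells with $a_i>0$ and obtain the bound $\theta/2$. These cells lie in $I\times J$, where

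$$I=\{i:1+a_i\min b<\theta'\},\qquad J=\{j:1+b_j\max a<\theta'\}.$$

Since $\max a\cdot|\min b|\le1$, on this rectangle $a_i|b_j|\ge(1-\theta')^2$, and so $Q\le2\theta'$. By (3), $V(I\times J)\le2\theta'\sigma(J)$.

We may assume $\rho(I)>\theta/2$. Then $P^*(I\times J)\ge c\theta\sigma(J)$. If $\theta'\le c\theta/4$, the transpose of (R3) forces $\sigma(J)\le C_\theta m/N$, where $C_\theta$ does not depend on $\theta'$. So $I\times J$ contains at most $2\theta'C_\theta m$ observations. For small $\theta'$, they meet a set of rows of measure at most $\theta/2$. $\square$

**Proposition 3.** *There is no sequence of local maxima for which $\tau\to0$ and the largest fraction of zeros in a row or column tends to 0.*

*Proof.* Suppose there is one. In this proof we write $Q=1+\tau ab$ with $\|a\|_1=\|b\|_1=1$, or with $a=b=0$ if $\tau=0$. The sets $I_k$ and $J_k$ have measure $o(1)$.

*Step 1: both vectors have large entries.* Fix a small $\theta>0$. Let $R$ be the set of rows that contain no zero, have $|a_i|\le1/\theta$, and have $Q\ge\theta'$ on all their observed cells. By Lemma 4, $\rho(R)\ge1-3\theta$. Define the set $R'$ of columns in the same way, and put

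$$x=(f-\mathbb E[f\mid R])\mathbf 1_R,\qquad y=(g-\mathbb E[g\mid R'])\mathbf 1_{R'}.$$

For fixed $s>0$ and small $|t|$, the matrix with entries

$$\rho_i\sigma_j\big(1+(\sqrt\tau a_i+tsx_i)(\sqrt\tau b_j+ty_j/s)\big)$$

lies in $\mathcal M$. The second derivative of $\log L$ at $t=0$ is nonpositive. Using (7) and optimizing $s$, we obtain

$$\mathbb E[xy/Q^2]\le\tau\big(\mathbb E[x^2b^2/Q^2]\;\mathbb E[a^2y^2/Q^2]\big)^{1/2}\le C\tau\|a\|_2\|b\|_2 .$$

On $R\times R'$ we have $Q=1+o(1)$ uniformly. By (5), the left side is $\mathbb E[fx]\,\mathbb E[gy]+o(1)$, which is at least $c$ if $\theta$ is small. In particular $\tau>0$.

By (1), $|a|,|b|\le2/\tau$, so $\|a\|_2^2,\|b\|_2^2\le2/\tau$. It follows that both are at least $c/\tau$. For any $\kappa>0$,

$$\|a\|_2^2\le\frac\kappa\tau+\frac2\tau\,\mathbb E[\,|a|;\,|a|\ge\kappa/\tau],$$

so for a small constant $\kappa\in(0,1)$ the last expectation is at least $\kappa$, and similarly for $b$. Since $Q\ge0$ and $\tau\to0$, all these large entries of $a$ and $b$ have the same sign, which we take to be positive. Thus

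$$\mathbb E[a;\,a\ge\kappa/\tau]\ge\kappa,\qquad\mathbb E[b;\,b\ge\kappa/\tau]\ge\kappa,\qquad a,b\ge-1/\kappa, \tag{10}$$

where the last inequalities follow from $Q\ge0$.

By (3) and (10), $\mathbb E[a/Q\mid j]\ge-1/\kappa$ for every column. On $J_1$ we have $-1/\kappa\le b_j<0$, so $\lambda'_j=\tau b_j\mathbb E[a/Q\mid j]\le\tau/\kappa^2$. Lemma 2 gives $M_1=o(\tau)$. The same argument on $I_2$ gives $M_2=o(\tau)$. Therefore

$$\sum_i\rho_i\big|\mathbb E[ab/Q\mid i]\big|=o(1),\qquad\sum_j\sigma_j\big|\mathbb E[ab/Q\mid j]\big|=o(1). \tag{11}$$

After passing to a subsequence, $\tau N/n$ is either bounded or tends to infinity.

*Step 2: $\tau N/n$ is bounded.* We show that the columns which miss the large entries of $a$ violate the likelihood equations. Let $a_+=\max a$, which lies in $[\kappa/\tau,2/\tau]$, and let $I=\{i:a_i\ge\kappa a_+/4\}$. Then $\mathbb E[a;I]\ge\kappa$ and $1\le|I|\le Cm\tau=O(mn/N)$. So (R5) applies to $I$, and its weights $w_j$ are bounded.

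Put $z_i=0$ on $I$, and $z_i=a_i/(1-a_i/a_+)$ off $I$. Off $I$ we have $|z_i-a_i|\le\kappa|a_i|/2$. Hence

$$\mathbb Ez\le-\kappa/2,\qquad\|z\|_1\le2,\qquad\|z\|_\infty\le C/\tau .$$

For $i\notin I$, let $e_i=\sum_jw_jv_{ij}-p^*_{i+}$. By (R5), any $|I|$ or fewer of the numbers $|e_i|$ have sum at most $2\varepsilon|I|/m$. So all but the $|I|$ largest of them are at most $2\varepsilon/m$, and

$$\Big|\sum_{i\notin I} z_ie_i\Big|\le C\varepsilon\Big(\|z\|_\infty\frac{|I|}m+\|z\|_1\Big)=o(1).$$

Consequently

$$\sum_jw_j\sigma_j\,\mathbb E[z\mid j]\le-\kappa/2+o(1). \tag{12}$$

On the other hand, $\tau b_j\ge-1/a_+$, and $a_i/(1+a_it)$ is nonincreasing in $t$. So a column with $w_j>0$ satisfies $\mathbb E[z\mid j]\ge\mathbb E[a/Q\mid j]$. The right side is 0 outside $J_1\cup J_2$, and is at least $-1/\kappa$ on that set, which has measure $o(1)$. This contradicts (12).

*Step 3: $\tau N/n\to\infty$.* We show that $T$ would have an entry close to 0. If $\|z\|_1\le1$, $\|z\|_\infty\le C/\tau$ and $\|y\|_\infty\le1$, then uniformly

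$$\mathbb E[zy]=\mathbb E_0[Tzy]+o(1). \tag{13}$$

Indeed, write the positive and negative parts of $z$ and $y$ as integrals of indicators of their level sets, and apply (R3). The error is $O\big(\varepsilon+\sqrt{n/(\tau N)}+n/(\tau N)\big)$. Since $m\le n$, the transpose of (13) also holds.

Choose $\ell\to\infty$ so slowly that $\ell^4\tau\to0$ and $\ell^4$ times the error in (13) tends to 0. We may also require

$$\mathbb E[b;\,\ell<b\le\ell^4]=o(1). \tag{14}$$

To arrange this, take $k\to\infty$ slowly enough. One of the $k$ disjoint intervals $(k^{4^r},k^{4^{r+1}}]$, $0\le r<k$, carries at most $1/k$ of $\mathbb E|b|$. Now define

$$a'=a\mathbf 1_{a\le1/(\ell^3\tau)},\quad b'=b\mathbf 1_{b\le\ell},\quad A=-\mathbb Ea',\quad B=-\mathbb Eb',\quad s=\mathbb E[fa'],\quad t=\mathbb E[gb'].$$

These four numbers are bounded, and $A,B\ge\kappa$ by (10).

The rows with $a_i\ge\kappa/\tau$ have measure at least $\kappa\tau/2$. On such a row, $b/Q\le\min(b,1/\kappa)$ at every observed cell, so

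$$0\le\mathbb E[b/Q\mid i]\le\mathbb E[b'+\kappa^{-1}\mathbf 1_{b>\ell}\mid i].$$

Average over these rows using (13), and let $\bar f$ be the mean of $f$ on them. Since $\sigma(b>\ell)\le1/\ell$, we obtain

$$\bar ft\ge B-o(1). \tag{15}$$

Apply the transposed argument to the columns with $b_j\ge\kappa/\tau$, and let $\bar g$ be the mean of $g$ on them. Since $a\mathbf 1_{a\le\ell}\le a'$ and $T>0$, it gives

$$\bar gs\ge A-o(1). \tag{16}$$

Next put $a''=a-a'$ and $b''=b-b'$, which are nonnegative. By (11), $\mathbb E[a'b/Q]$ and $\mathbb E[ab''/Q]$ are $o(1)$. Subtracting them gives

$$\mathbb E[a'b'/Q]=\mathbb E[a''b''/Q]+o(1). \tag{17}$$

Where $a''b''>0$, we have $a''b''/Q\le\min(a''b'',1/\tau)$ and $1/\tau\le\ell^3a''$. Therefore

$$0\le a''b''/Q\le a''b\,\mathbf 1_{\ell<b\le\ell^4}+\ell^3a''\,\mathbf 1_{b>\ell^4}.$$

By (13) and (14), the right side of (17) is $o(1)$. On the left side, $|\tau a'b'|\le\ell^{-2}$ and $\mathbb E|a'b'|\le\ell$, so removing $Q$ changes it by $O(1/\ell)$. By (13), it equals $\mathbb E_0[Ta'b']+o(1)=AB+st+o(1)$. Hence $st=-AB+o(1)$.

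Multiplying (15) and (16) now gives $-\bar f\bar g\,AB\ge AB-o(1)$, that is, $1+\bar f\bar g\le o(1)$. But $1+\bar f\bar g$ is an average of entries of $T$, and so is at least $\delta^3$. $\square$

## 6. Proof of the Theorem

We claim that for $\varepsilon$ sufficiently small, depending on $\delta$ and $\gamma$, every $\varepsilon$-regular table has the following properties:

(a) conclusion (1) of Theorem 1 holds;

(b) every stationary pair with $\tau\ge\gamma^2/4$ gives the matrix $\hat P$;

(c) every local maximum in which each row and column has a fraction at most $\varepsilon$ of zeros equals $\hat P$.

Otherwise there is a sequence of counterexamples with $\varepsilon\to0$. Let $\hat p_{ij}=\rho_i\sigma_j\hat Q_{ij}$ be given by Proposition 1. Then $\hat p_{ij}/p^*_{ij}\to1$ uniformly. By (4) and Pinsker's inequality,

$$\mathbb E\log\hat Q=\sum p^*_{ij}\log T_{ij}+o(1)\ge\delta^2/2-o(1).$$

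By (2), every global maximum has $\tau$ bounded away from 0, so it equals $\hat P$ by Proposition 2. This gives (a), and Proposition 2 also gives (b). A sequence violating (c) would have $\tau\to0$ by Proposition 2, contrary to Proposition 3. This proves the claim. With Lemma 3, conclusions (1) and (2) follow.

For (3), write the EM iterates as $p_{ij}=\sum_{h=0,1}\pi_hA_h(i)B_h(j)$, where $\pi,A_h,B_h$ are probability vectors. After one step the marginals are $\rho$ and $\sigma$. With $\alpha_h=A_h/\rho$ and $\beta_h=B_h/\sigma$, we then have

$$Q=1+ab,\qquad a=\pi_0\pi_1(\alpha_1-\alpha_0),\qquad b=\beta_1-\beta_0 .$$

The likelihood never decreases, so (2) gives $\gamma^2/4\le\tau\le4\pi_0\pi_1$ throughout. Thus the $\pi_h$, and the entries of $P$ on observed cells, stay bounded away from 0. One step multiplies $A_h(i)$ by $(\pi_h/\pi_h^+)\,\mathbb E[\beta_h/Q\mid i]$, where $+$ denotes the next iterate, and similarly for $B_h(j)$.

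To see that the parameters converge, we use the Łojasiewicz argument of [1]. Let $x$ be the vector of square roots of the parameters. Let $\Phi(x)=N^{-1}\log L$, extended off the parameter space by normalizing the five probability vectors. It is analytic near the closure of the orbit.

Suppose a step multiplies the parameter $x_k^2$ by $R_k$. Then $\partial_k\Phi=2w_kx_k(R_k-1)$, where $w_k$ is 1 or $\pi_h^+$, while $x_k^+-x_k=x_k(\sqrt{R_k}-1)$. The $R_k$ are bounded, so $\|\nabla\Phi(x)\|\le C\|x^+-x\|$. The EM inequality gives

$$\Phi(x^+)-\Phi(x)\ge{\rm KL}(\pi^+\|\pi)+\sum_h\pi_h^+\big({\rm KL}(A_h^+\|A_h)+{\rm KL}(B_h^+\|B_h)\big)\ge c\|x^+-x\|^2 .$$

Let $\Phi_\infty$ be the limit of $\Phi$ along the orbit. Near the compact set of limit points, the Łojasiewicz inequality gives $|\Phi_\infty-\Phi|^\theta\le C\|\nabla\Phi\|$ for some $\theta\in(0,1)$. Hence, eventually,

$$\|x^+-x\|\le C\big[(\Phi_\infty-\Phi(x))^{1-\theta}-(\Phi_\infty-\Phi(x^+))^{1-\theta}\big].$$

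The right side telescopes, so the parameters converge.

Every parameter is positive at each finite step, so no multiplier can have a limit above 1. At the limit, therefore, $\mathbb E[\beta_h/Q\mid i]\le1$, with equality if $\alpha_h(i)>0$. The transpose also holds. Since $\pi_0\beta_0+\pi_1\beta_1=1$, we get $\mathbb E[1/Q\mid i]\le1$, that is, $a_i\mu_i\ge0$.

If $\mu_i\ne0$, one of the two inequalities for row $i$ is strict, say that for $h=0$. Then $\alpha_0(i)=0$ and $\alpha_1(i)>0$, so $\mathbb E[\alpha_1\beta_0/Q]<1$. It follows that $\mathbb E[\alpha_1/Q\mid j]<1$ for some $j$. Then $\beta_1(j)=0$ and $Q_{ij}=0$, so row $i$ contains a zero. The same holds for columns. The limit is thus a stationary pair with $\tau\ge\gamma^2/4$, and by (b) its matrix is $\hat P$. This completes the proof of Theorem 1. $\square$

*Proof of Corollary 1.* Take $\gamma=1/2$ in Theorem 1. A local maximum vanishes only on empty cells. So a second local maximum requires a row or column in which at least a fraction $c$ of the cells are empty. The probability of this is at most

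$$m2^ne^{-c\delta N/m}+n2^me^{-c\delta N/n},$$

which is at most $e^{-c'N/n}$ for $N\ge C(mn+n\log n)$ with $C$ large. $\square$

When $n\log n\ll N\ll mn$, we have not decided whether the nearly independent local maxima with many zeros allowed by Theorem 1(2) actually occur. We expect that they do not for square tables. The theorem also makes no claim about EM from starting points that fit no better than independence, or about ranks above 2.
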